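# Which rewards have a contrastive bound? A rigidity theorem for Shannon information

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This essay asks how much of Prior Contrastive Estimation (PCE; Foster et al., 2020) is specific to Shannon entropy. The question comes from reading two parts of the source essays together. Their Section 2.4 identifies PCE with the expected Deep BALD score of Gal et al. (2017). That score is the exact information gain once the prior has been replaced by $M$ samples. Their Section 3.5 proposes training Deep Adaptive Design (Foster et al., 2021) on other functionals of the posterior, such as the variance, and leaves open whether these can be estimated in the same way.

The first observation suggests a recipe for the second: replace the prior by $M$ samples and compute the reward exactly. This needs no critic, and it makes sense for any functional. *For which functionals is the result a lower bound?*

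We begin by showing that the bound fails for the variance and for every non-trivial decision problem with a bounded loss. It does hold for many functionals besides entropy. Our main result is that this variety disappears on continuous models. If a functional depends only on the posterior weights and satisfies the bound, then *its contrastive estimator converges in expectation to a constant times the Shannon information gain*. The constant may be infinite. We assume no differentiability, additivity or chain rule. For functionals that also depend on the value of the parameter, the same conclusion holds for experiments that probe fine scales. We end with two characterisations of entropy.

We are not aware of earlier work on this question. DeGroot (1962) linked concavity of the functional to non-negative expected reward (see also Bect and Zhu, 2026), which is the case $M=1$ of our inequality. The closest work concerns diminishing returns. Conditionally independent experiments have diminishing returns for entropy (Krause and Guestrin, 2005), but need not for the quadratic score (Chen and Waggoner, 2016). Corollary 10 gives a converse to the first of these results. Familiar characterisations of entropy assume a grouping rule (Shannon, 1948), additivity with subadditivity (Aczél et al., 1974), or a data processing axiom (Jiao et al., 2015). Our main theorem assumes none of these.

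## 2 Contrastive estimation of a general reward

Let $\Theta$ be an uncountable standard Borel space. A *functional* $F$ assigns a real number to each finitely supported distribution on $\Theta$, and is continuous on the simplex over each finite set. Subtracting a linear term changes no expected reward, so we take $F=0$ on point masses.

We extend $F$ to non-negative weight vectors by $F(w)=|w|F(w/|w|)$, where $|w|$ is the total weight and $F(0)=0$. Products of vectors are coordinatewise. We write $H$ for Shannon entropy and $u_n$ for the uniform distribution on $n$ points.

An experiment $\xi$ is any likelihood $p(y|\theta)$. This includes design policies, for which $y$ is the whole history. Its expected reward is

$$I_F(w,\xi)=F(w)-\int F\big(w\,p(y|\cdot)\big)\,dy. \tag{1}$$

For a prior $p$, this equals $F[p(\theta)]-\mathbb{E}F[p(\theta|y)]$, and $I=I_H$ is the mutual information. Let $\hat p_M$ be the empirical distribution of $M$ independent draws from $p$. The *contrastive value* is

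$$\mathcal{L}_F^M(p,\xi)=\mathbb{E}\left[I_F(\hat p_M,\xi)\right]. \tag{2}$$

To estimate it without bias, simulate $y$ from the first draw, reweight all the draws by the likelihood, and record the drop in $F$. For $F=H$, equation (2) is PCE with $M-1$ contrasts.

We say that $F$ *has a contrastive bound* if

$$\mathcal{L}_F^M(p,\xi)\le I_F(p,\xi) \tag{3}$$

for every finitely supported $p$, every $\xi$ and every $M$. It is enough to check experiments with finitely many outcomes, by quantising the normalised likelihood vector and using continuity.

Taking $M=1$ gives $I_F\ge0$, so such an $F$ is concave. A concave functional is non-negative, and its extension is concave and non-decreasing in each weight.

Finally, $F$ is *label-free* if it is unchanged by one-to-one relabellings of $\Theta$. It is then a symmetric function of the weights that ignores zero entries.

## 3 Rewards with and without a contrastive bound

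Suppose $\theta\in\{0,1\}$ equals $1$ with probability $0.01$, and $y$ reports $\theta$ with error probability $1/4$. The expected reduction in variance is about $1.3\times10^{-4}$, whereas the contrastive value with $M=2$ is about $1.2\times10^{-3}$. This failure is general. It is similar in spirit to the non-concavity in the value of information found by Radner and Stiglitz (1984).

**Proposition 1** (Lipschitz functionals)**.** *Suppose $F$ is concave, Lipschitz and not identically zero on some finite simplex. Then, for some $M$, there is no constant $A$ such that $\mathcal{L}_F^M\le A\,I_F$ for all priors and experiments.*

*Proof.* Take a minimal face on which $F$ is not identically zero, and let it have $M$ vertices. Then $F$ vanishes on its boundary and $F(u_M)>0$. By continuity, some experiment $\xi$ with finitely many outcomes and strictly positive likelihoods has $I_F(u_M,\xi)>0$.

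For $z\in(0,\infty)^{M-1}$, the quantity $F(t,z)/t=F(1,z/t)$ increases to a limit $s$ as $t\downarrow0$. The limit is finite because $F$ is Lipschitz. It does not depend on $z$, because $F$ is non-decreasing in each weight. Hence $F(ta,z)=tas+o(t)$ for $a>0$. For $w_t=(t,1,\dots,1)$, whose first atom we call $\theta_1$, this gives

$$I_F(w_t,\xi)=ts-ts\sum_y p(y|\theta_1)+o(t)=o(t).$$

However, $M$ draws from $w_t/|w_t|$ are distinct with probability of order $t$. The contrastive value is therefore at least a positive constant times $t$. □

This covers the variance and every Bayes risk with a bounded loss, including the 0–1 loss.

For positive examples, Jensen's inequality gives (3) whenever $I_F(\cdot,\xi)$ is concave for every $\xi$.

**Proposition 2** (Two label-free families)**.** *The following functionals have contrastive bounds:*

*(a) $F(w)=\mathbb{E}H(w_1V_1,\dots,w_nV_n)$, where the $V_i\ge0$ are i.i.d. with mean one;*

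*(b) $F(w)=\|w\|_\alpha-|w|$ for $0<\alpha<1$, which is, up to scale, the entropy of Arimoto (1971).*

*Proof.* In case (a), $I_F(w,\xi)=\mathbb{E}I(wV,\xi)$, and mutual information is concave in the prior.

In case (b), differentiating at $w>0$ gives

$$Q(w,f):=-\frac{d^2}{dt^2}F\big(w(1+tf)\big)\Big|_{t=0}=(1-\alpha)\min_{b\in\mathbb{R}}\|w\|_\alpha^{1-\alpha}\,\big\|w|f-b|^{2/\alpha}\big\|_\alpha^{\alpha}.$$

This is a minimum of weighted geometric means of concave functions, so it is concave in $w$. For an experiment with $k$ outcomes and positive likelihoods, put $z_{y,t}=(1-t)/k+t\,p(y|\cdot)$. The function $t\mapsto\sum_yF(wz_{y,t})$ has zero derivative at $0$. By Taylor's Theorem,

$$I_F(w,\xi)=\int_0^1(1-t)\sum_yQ\big(wz_{y,t},\,\partial_t\log z_{y,t}\big)\,dt,$$

which is concave in $w$. Zero weights and likelihoods follow by continuity. □

Family (a) contains more than multiples of entropy. If $V_i$ equals $1/t$ with probability $t$ and zero otherwise, then $F=tH$ on two atoms, whilst $F(u_n)\sim\log n$.

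## 4 Every label-free contrastive bound estimates the information gain

**Theorem 3** (Rigidity)**.** *Let $F$ be label-free and have a contrastive bound. Then $C=\lim_n F(u_n)/\log n$ exists in $[0,\infty]$. For every atomless prior $p$ and every experiment $\xi$,*

$$\lim_{M\to\infty}\mathcal{L}_F^M(p,\xi)=\sup_M\mathcal{L}_F^M(p,\xi)=C\,I(p,\xi), \tag{4}$$

*with the convention $0\cdot\infty=\infty\cdot0=0$. If $C<\infty$, then every finite distribution $\rho$ also satisfies*

$$F(\rho\otimes u_n)-F(u_n)\to C\,H(\rho). \tag{5}$$

The proof uses (3) in two opposite regimes. Drawing few samples from many atoms gives a lower bound on the curvature of the limit. Drawing many samples from few atoms gives a matching upper bound along lognormal weights.

Put $a_n=F(u_n)$. By concavity and symmetry, $a_n$ is non-decreasing, and

$$R_M(w)=|w|a_M-F(w),\qquad w\in[0,\infty)^M,$$

is convex with $0\le R_M(w)\le|w|a_M$. Call a random variable $V$ a *ratio* if $V\ge0$ and $\mathbb{E}V=1$. Using independent copies $V_i$, define

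$$D_M(V)=\frac1M\mathbb{E}R_M(V_1,\dots,V_M),\qquad D(V)=\sup_MD_M(V),\qquad K(V)=\mathbb{E}[V\log V].$$

All three are convex in $V$, lower semicontinuous under convergence in distribution, and do not increase under conditional expectation.

Draws from an atomless prior are almost surely distinct. With $V_y=p(y|\theta)/p(y)$ and $\theta\sim p$, we therefore have

$$\mathcal{L}_F^M(p,\xi)=\mathbb{E}_{p(y)}[D_M(V_y)],\qquad I(p,\xi)=\mathbb{E}_{p(y)}[K(V_y)]. \tag{6}$$

Our task is to show that $D=CK$.

We will use one further construction. A random vector $W\in[0,\infty)^n$ with $\mathbb{E}W=\mathbf{1}$ defines an experiment $\xi_W$ on $n$ atoms. Its outcome is $W$, with likelihood $W_\theta$ relative to the law of $W$. For this experiment,

$$I_F(w,\xi_W)=F(w)-\mathbb{E}F(wW)=\mathbb{E}R_n(wW)-R_n(w). \tag{7}$$

**Lemma 4** (Few samples from many atoms)**.** *For every ratio $V$, we have $D_n(V)\to D(V)$. Moreover, let $f$ be a random variable with $|f|\le1$ and $\mathbb{E}[Vf]=0$, and let $\tilde f$ have the law of $f$ under $V\,d\mathbb{P}$. Then*

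$$D(V(1+f))+D(V(1-f))\ge2D(V)+D(1+\tilde f)+D(1-\tilde f). \tag{8}$$

*Proof.* Apply (3) to $u_n$ and $\xi_W$ with $W=(V_1,\dots,V_n)$. Since $I_F\ge0$, we may discard samples containing a repeat. This gives

$$D_n(V)\ge\gamma_{n,M}D_M(V),\qquad\gamma_{n,M}=\prod_{i<M}(1-i/n).$$

As $\gamma_{n,M}\to1$ for each $M$, the first claim follows.

Next draw $n$ independent copies of $(V,f)$. Apply (3) to the weights $V_i/n$ and the binary experiment with likelihoods $(1\pm f_i)/2$. Discarding repeats and taking expectations gives

$$D_n(V(1+f))+D_n(V(1-f))-2D_n(V)\ge\frac{\gamma_{n,M}}{M}\,\mathbb{E}\left[\frac{V_1\cdots V_M}{\bar V^{M-1}}\big(R_M(\mathbf{1}+f_{1:M})+R_M(\mathbf{1}-f_{1:M})\big)\right].$$

Here $\bar V$ is the mean of $V_1,\dots,V_n$, and the integrand is zero when $\bar V=0$. Since $\bar V\to1$ almost surely, Fatou's Lemma bounds the limit inferior of the right side below by $D_M(1+\tilde f)+D_M(1-\tilde f)$. Now let $M\to\infty$. □

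For standard normal $Z$, let $\Lambda_s=\exp(\sqrt sZ-s/2)$. This is a ratio with $K(\Lambda_s)=s/2$. The following lemma is proved in Section 7.

**Lemma 5** (Many samples from few atoms)**.** *Fix $M\ge2$ and suppose $R_M(\mathbf{1}+g)\le A\|g\|^2$ for all $g\ge-\mathbf{1}$. Then there are $c_M\in[0,\infty)$ and $\varepsilon_j\downarrow0$ such that*

$$D_M(\Lambda_s)\le c_MK(\Lambda_s)\quad\text{for all }s>0, \tag{9}$$

*and, for every bounded $f$ with mean zero,*

$$\liminf_j\varepsilon_j^{-2}\big[D_M(1+\varepsilon_jf)+D_M(1-\varepsilon_jf)\big]\ge c_M\operatorname{Var}f. \tag{10}$$

The point is that the same constant appears in both inequalities.

*Proof of Theorem 3.* If $D(V)=\infty$ for every non-constant ratio, then $D=cK$ with $c=\infty$. In Steps 1–4 we suppose otherwise, and show that $D=cK$ for a finite $c$.

*Step 1: the curvature is finite.* Take a non-constant $V$ with $D(V)<\infty$. By conditioning on whether $V>1$, we may assume that it takes two values. Put $V_t=1+t(V-1)$. The function $t\mapsto D(V_t)$ is finite and convex on $[0,1]$, so it is twice differentiable at some interior point $t$.

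Apply (8) to $V_t$ and $\varepsilon f$, where $f=(V-1)/V_t$. For small $\varepsilon$,

$$D(1+\varepsilon\tilde f)+D(1-\varepsilon\tilde f)\le A_0\varepsilon^2, \tag{11}$$

where $\tilde f$ takes one negative and one positive value.

It follows that $R_M(\mathbf{1}+\varepsilon g)=\mathcal{O}(\varepsilon^2)$ at every vertex $g$ of a box with the origin in its interior. By convexity, the same holds throughout the box. Together with $R_M(w)\le|w|a_M$, this verifies the hypothesis of Lemma 5 for every $M\ge2$. Comparing (10) with (11) shows that $c=\sup_Mc_M$ is finite.

*Step 2: $G=D-cK$ is convex where $D$ and $K$ are finite.* Let $V_t=(1-t)V_0+tV_1$ join two such ratios. Both $D(V_t)$ and $K(V_t)$ are finite, convex and lower semicontinuous on $[0,1]$, and hence continuous.

For $0<t<1$, put $f=(V_1-V_0)/V_t$, with $0/0=0$. This is bounded, and $V_{t\pm\varepsilon}=V_t(1\pm\varepsilon f)$. Direct expansion gives

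$$K(V_{t+\varepsilon})+K(V_{t-\varepsilon})-2K(V_t)=\varepsilon^2\operatorname{Var}\tilde f+o(\varepsilon^2).$$

By (8) and (10), the function $\varphi(t)=D(V_t)-c_MK(V_t)$ satisfies

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\big[\varphi(t+\varepsilon)+\varphi(t-\varepsilon)-2\varphi(t)\big]\ge0$$

at every interior point. For $\eta>0$, the difference between $\varphi(t)+\eta t^2$ and any of its chords therefore has no interior maximum. Hence $\varphi$ is convex. Now let $c_M$ approach $c$.

*Step 3: $G\le0$ on bounded ratios.* By (9), $G(\Lambda_s)\le0$. We approximate a bounded ratio $V$ by averages of lognormal variables.

Let $\mathcal{E}=\{Z>\sqrt s/2\}$ and $\delta=\mathbb{P}(\mathcal{E})$, so that $\mathbb{E}[\Lambda_s\mathbf{1}_{\mathcal{E}}]=1-\delta$. Take $s$ large enough that $\delta V\le1$. Given $V$, draw $\Lambda^{(1)},\Lambda^{(2)},\dots$ independently. Each has the law of $\Lambda_s$ given $\mathcal{E}$ with probability $\delta V$, and the law of $\Lambda_s$ given $\mathcal{E}^c$ otherwise.

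Marginally, each $\Lambda^{(i)}$ has the law of $\Lambda_s$. By Step 2, $G\le0$ on their running averages. These averages converge in $L^2$ to

$$(1-\delta)V+\frac{\delta}{1-\delta}(1-\delta V),$$

which converges uniformly to $V$ as $s\to\infty$. Since $K$ is continuous in $L^2$ and $D$ is lower semicontinuous, $G(V)\le0$.

*Step 4: $D=cK$.* For bounded $V$, convexity and $G(1)=0$ give

$$tG(V)\ge G(1+t(V-1))\ge-cK(1+t(V-1))\ge-ct^2\operatorname{Var}V.$$

Letting $t\downarrow0$ shows that $G(V)\ge0$, so $G(V)=0$.

For a general ratio, the bounded ratios $\mathbb{E}[V\mid\min(V,k)]$ converge to $V$. Their values of $D$ and $K$ also converge, by lower semicontinuity and monotonicity under conditioning. Thus $D=cK$ everywhere.

*Step 5: identifying the constant.* For $0<t<1$, let $B_t$ equal $1/t$ with probability $t$ and zero otherwise. With $N\sim1+\mathrm{Bin}(n-1,t)$,

$$D_n(B_t)=\mathbb{E}[a_n-a_N]\to c\log(1/t). \tag{12}$$

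Chebyshev's inequality gives $\mathbb{P}(|N-tn|>\eta n)=\mathcal{O}(1/n)$ for each $\eta>0$.

Suppose $c<\infty$. Taking $t=1/2$ shows that $a_n-a_{\lceil3n/4\rceil}$ is bounded, so $a_n=\mathcal{O}(\log n)$. For $0<t'<t<t''<1$, we then have

$$a_n-a_{\lceil t''n\rceil}-o(1)\le D_n(B_t)\le a_n-a_{\lceil t'n\rceil}+o(1).$$

Varying $t$ yields

$$a_n-a_{\lceil tn\rceil}\to c\log(1/t), \tag{13}$$

and telescoping gives $a_n/\log n\to c$.

If $c=\infty$, equation (12) gives $(1+\mathcal{O}(4^{-k}))a_{4^k}-a_{4^{k-1}}\to\infty$. The product of these factors converges, so $a_n/\log n\to\infty$.

In both cases $C=c$. Equation (4) now follows from (6), Lemma 4 and Fatou's Lemma.

*Step 6: equation (5).* Let $\rho$ have $r$ atoms, and put $V=r\rho_J$ with $J$ uniform. Then $K(V)=\log r-H(\rho)$. Let $M_\pm=rn\pm\lceil n^{2/3}\rceil$. Except with probability $\mathcal{O}(n^{-1/3})$, each value of $J$ appears at least $n$ times in $M_+$ draws and at most $n$ times in $M_-$ draws.

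The functional $F$ is non-decreasing in the weights and is $\mathcal{O}(n\log n)$ on these vectors. Hence

$$a_{M_-}-D_{M_-}(V)-o(1)\le F(\rho\otimes u_n)\le a_{M_+}-D_{M_+}(V)+o(1).$$

By (13) and monotonicity, $a_{M_\pm}-a_n\to C\log r$. Both sides are therefore $a_n+CH(\rho)+o(1)$. □

It matters that (3) is imposed on discrete priors, where the reward itself is defined. Consider the discrete layered entropy of Li (2025), $F(w)=\int_0^\infty N(h)\log N(h)\,dh$, where $N(h)$ counts the weights exceeding $h$. By Jensen's inequality, $D_M(V)$ increases to $\int S(h)\log(1/S(h))\,dh$, where $S(h)=\mathbb{P}(V>h)$. This is not a multiple of $K$. Monotone convergence on continuous priors is thus not enough to force Shannon information.

## 5 Rewards that depend on the value of the parameter

Theorem 3 also constrains functionals that are not label-free. Each must behave as a multiple of Shannon information on fine scales.

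**Corollary 6** (Fine-scale rigidity)**.** *Let $F$ be measurable in its atoms and have a contrastive bound. Let $p$ be atomless, with $\mathbb{E}F(\hat p_n)<\infty$ for all $n$.*

*(a) The limit $C=\lim_n\mathbb{E}F(\hat p_n)/\log n$ exists in $[0,\infty]$. It is positive unless $F(\hat p_n)=0$ almost surely for all $n$.*

*(b) Suppose $p$ has a density on $\mathbb{R}$. Let $\xi$ have finitely many outcomes and a continuous likelihood of period one in $\theta$, and let $\xi_k$ have likelihood $p(y|k\theta)$. Then*

$$\lim_{M\to\infty}\lim_{k\to\infty}\mathcal{L}_F^M(p,\xi_k)=C\,I(\mathrm{Unif}[0,1],\xi).$$

*Proof.* Define $\bar F(w_1,\dots,w_n)=\mathbb{E}F(\sum_iw_i\delta_{\theta_i})$, with the $\theta_i$ drawn independently from $p$. The integrand is at most $n(\max_iw_i)F(\hat p_n)$, so $\bar F$ is finite and continuous. It is label-free, and it inherits (3) by conditioning on the $\theta_i$. Theorem 3 therefore applies to $\bar F$.

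If $C=0$, then $D_n(B_t)=0$ for every $n$. Equation (12) then gives $\bar F(u_n)=\bar F(u_1)=0$. This proves (a).

For (b), let $g(\theta_{1:M},z_{1:M})$ be the expected reward under equal weights when atom $\theta_i$ is given likelihood $p(y|z_i)$. It is continuous and periodic in $z$, and $0\le g\le F(\hat p_M)$. Approximating $g$ by its Fejér means in $z$ and applying the Riemann–Lebesgue Lemma gives

$$\mathcal{L}_F^M(p,\xi_k)=\mathbb{E}g(\theta,k\theta)\to\mathbb{E}\int_{[0,1]^M}g(\theta,z)\,dz=\mathcal{L}_{\bar F}^M(\mathrm{Unif}[0,1],\xi).$$

Now apply (4). □

Part (a) rules out the model selection reward in Section 1 of the source essays when the nuisance parameters are continuous, because the entropy of the model indicator is bounded.

So a Shannon component is unavoidable. Once it is present, however, it can carry other rewards with it. The constant below is not optimised.

**Proposition 7** (Variance plus entropy)**.** *On $\Theta=[-\tfrac12,\tfrac12]$, the functional $\operatorname{Var}+200H$ has a contrastive bound.*

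*Proof.* Fix $y$. Put $X_i=p(y|\theta_i)/p(y)-1$, and use bars for means over the $M$ draws. Observing $y$ shifts the mean of $p$ by $d=\mathbb{E}[X_1\theta_1]$. It shifts the mean of $\hat p_M$ by $\hat d$, where

$$(1+\bar X)\hat d=\frac1M\sum_iX_i(\theta_i-\bar\theta),$$

and we set $\hat d=0$ if $\bar X=-1$. The right side has expectation $(1-1/M)d$. With $\Delta=\hat d-d$ and $\phi(x)=(1+x)\log(1+x)-x$, it follows that

$$\mathcal{L}^M_{\operatorname{Var}}-I_{\operatorname{Var}}\le\mathbb{E}_{p(y)}\mathbb{E}[(1+\bar X)\Delta^2],\qquad I-\mathcal{L}_H^M=\mathbb{E}_{p(y)}\mathbb{E}\phi(\bar X). \tag{14}$$

Let $Y=\frac1M\sum_i(X_i\theta_i-d)$ and $S=|Y|+\frac72|\bar X|$. We have $(1+\bar X)\Delta=Y-\bar X(\bar\theta+d)$, with $|\bar\theta+d|\le\frac32$ and $|\Delta|\le2$. Both $|(1+\bar X)\Delta|$ and $|\Delta|$ are thus at most $S$. Hence

$$(1+\bar X)\Delta^2\le S\min(S,2)\le3\psi(S),\qquad\psi(x)=\frac{x^2}{1+|x|}.$$

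The function $\psi$ is even and convex. For independent random signs $e_i$ and $t>0$, symmetrisation, contraction and desymmetrisation (Ledoux and Talagrand, 1991) give in turn

$$\mathbb{E}\psi(tY)\le\mathbb{E}\psi\Big(\frac{2t}M\sum_ie_iX_i\theta_i\Big)\le\mathbb{E}\psi\Big(\frac tM\sum_ie_iX_i\Big)\le\mathbb{E}\psi(2t\bar X).$$

Write $S=\frac4{11}\cdot\frac{11}4|Y|+\frac7{11}\cdot\frac{11}2|\bar X|$. By convexity,

$$\mathbb{E}\psi(S)\le\mathbb{E}\psi\big(\tfrac{11}2\bar X\big)\le\tfrac{121}4\mathbb{E}\psi(\bar X).$$

Comparing second derivatives gives $\psi\le2\phi$ on $[-1,\infty)$. The first quantity in (14) is therefore at most $182$ times the second. □

## 6 Two characterisations of entropy

The first characterisation replaces the subadditivity axiom of Aczél et al. (1974) with the PCE inequality.

**Corollary 8** (Additive functionals)**.** *Let $F$ be label-free and have a contrastive bound. If $F(\rho\otimes u_2)=F(\rho)+\log2$ for every $\rho$, then $F=H$.*

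*Proof.* We have $F(u_{2^k})=k\log2$, so $C=1$. Apply (5) along $n=2^k$. □

In particular, among Rényi entropies of positive order, only order one has a contrastive bound.

The second characterisation needs no additivity. Instead it allows the contrasts to be dependent, as they are when they come from a Markov chain.

**Proposition 9** (Dependent contrasts and diminishing returns)**.** *The following are equivalent, each being required for all finitely supported priors and all experiments.*

*(a) Inequality (3) holds for every joint law of the $M$ draws with marginals $p$.*

*(b) $I_F(p,\xi)$ is concave in $p$.*

*(c) Running two conditionally independent experiments $\xi,\xi'$ has expected reward at most $I_F(p,\xi)+I_F(p,\xi')$.*

*Proof.* Statement (c) rearranges to $\mathbb{E}_{y'}I_F(p(\cdot|y'),\xi)\le I_F(p,\xi)$. Every decomposition of $p$ as a finite mixture arises from some $\xi'$, so this is equivalent to (b). Jensen's inequality shows that (b) implies (a).

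Conversely, let $p_0,p_1$ have masses that are multiples of $1/M$. Choose one of them at random, and list its atoms with multiplicity in random order. Then (a) gives the concavity inequality between $p_0$ and $p_1$. Continuity gives (b). □

**Corollary 10** (Entropy grows most slowly)**.** *Let $F$ be label-free, satisfy the conditions of Proposition 9, and have $F(u_2)=\log2$. Then $\lim_nF(u_n)/\log n\ge1$, with equality if and only if $F=H$.*

*Proof.* We may assume $C<\infty$. Splitting atoms into pieces with the same likelihood produces a mixture of relabelled copies of the original prior. By concavity, splitting cannot decrease $I_F$. Equation (5) then gives, for experiments with finitely many outcomes,

$$I_F(\rho,\xi)\le I_F(\rho\otimes u_n,\xi)\to C\,I(\rho,\xi).$$

Thus $CH-F$ is concave, and hence non-negative. Evaluating it at $u_2$ gives $C\ge1$.

If $C=1$, then $H-F$ vanishes at $u_2$, and so on every two-point distribution. For general $\rho$, consider asking whether $\theta$ is the first atom, and let $\rho'$ be the conditional distribution on the others. Since $\rho$ is a splitting of $(\rho_1,1-\rho_1)$,

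$$F(\rho)-(1-\rho_1)F(\rho')\ge F(\rho_1,1-\rho_1)=H(\rho_1,1-\rho_1).$$

Induction on the number of atoms gives $F\ge H$, so $F=H$. □

## 7 Curvature at the uniform distribution

We now prove Lemma 5. Since $F$ need not be smooth, the main work is to show that its curvature in every direction is at least its average curvature under Gaussian perturbations.

*Proof of Lemma 5.* Write $R=R_M$. Let $P$ have $M$ independent coordinates with $\lambda P_i\sim\mathrm{Poisson}(\lambda)$. Given a positive total count, $P/|P|$ is the empirical distribution of that many draws from $u_M$. Hence (3) gives $\mathbb{E}I_F(P,\xi)\le I_F(\mathbf{1},\xi)$. By (7), for any independent $W\ge0$ with mean $\mathbf{1}$,

$$\mathbb{E}R(PW)\le\mathbb{E}R(P)+\mathbb{E}R(W). \tag{15}$$

The functions $g\mapsto\varepsilon^{-2}R(\mathbf{1}+\varepsilon g)$ are convex and lie between $0$ and $A\|g\|^2$. They are therefore locally equi-Lipschitz. Along some sequence $\varepsilon_j\downarrow0$, they converge locally uniformly to a function $q$ on $\mathbb{R}^M$. The limit is symmetric and obeys the same bounds. Homogeneity of $R$ gives $q(g+t\mathbf{1})=q(g)$.

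Fix $\sigma>0$, take $\lambda=(\sigma\varepsilon_j)^{-2}$, and let $Z$ now be standard normal in $\mathbb{R}^M$. Then $(P-\mathbf{1})/\varepsilon_j$ converges in distribution to $\sigma Z$, with bounded fourth moments. Consequently,

$$\varepsilon_j^{-2}\mathbb{E}R(P)\to m(\sigma):=\mathbb{E}q(\sigma Z).$$

Set $c_M=\frac2M\inf_\sigma m(\sigma)/\sigma^2$.

Consider $\lfloor s\lambda\rfloor$ independent copies of $P_i-1$. Their maximum modulus tends to zero in probability, their sum tends in distribution to $N(0,s)$, and their sum of squares tends to $s$ in probability. The product of $\lfloor s\lambda\rfloor$ copies of $P$ thus converges in distribution to a vector of independent copies of $\Lambda_s$. Iterating (15) and using lower semicontinuity gives

$$MD_M(\Lambda_s)\le s\,m(\sigma)/\sigma^2.$$

This proves (9).

Next take $W=\mathbf{1}\pm\varepsilon_jg$ in (15), with a fair random sign. Divide by $\varepsilon_j^2$, pass to the limit, and shift the Gaussian density to obtain

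$$\begin{aligned}
q(g)+q(-g)&\ge\mathbb{E}\big[q(\sigma Z+g)+q(\sigma Z-g)-2q(\sigma Z)\big]\\
&=2\,\mathbb{E}\Big[q(\sigma Z)\Big(e^{-\|g\|^2/(2\sigma^2)}\cosh(g^\top Z/\sigma)-1\Big)\Big]\\
&=g^\top\Gamma_\sigma g+\mathcal{O}(\sigma^{-2})
\end{aligned}\tag{16}$$

as $\sigma\to\infty$. Here $\Gamma_\sigma=\sigma^{-2}\mathbb{E}[q(\sigma Z)(ZZ^\top-\mathrm{Id})]$, and the error estimate uses $q(\sigma Z)\le A\sigma^2\|Z\|^2$.

The matrix $\Gamma_\sigma$ is invariant under permutations. It annihilates $\mathbf{1}$, because $q$ is constant in that direction. Differentiating the Gaussian density shows that its trace is $m'(\sigma)/\sigma$. Therefore

$$g^\top\Gamma_\sigma g=\frac{m'(\sigma)}{\sigma}\,v(g),\qquad v(g)=\frac1{M-1}\sum_i(g_i-\bar g)^2.$$

Since $m(\sigma)\ge Mc_M\sigma^2/2$, we have $\limsup_{\sigma\to\infty}m'(\sigma)/\sigma\ge Mc_M$. Equation (16) now gives

$$q(g)+q(-g)\ge Mc_Mv(g).$$

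Finally, take $g=(f_1,\dots,f_M)$ to consist of independent copies of $f$. We have $\mathbb{E}v(g)=\operatorname{Var}f$, so local uniform convergence gives (10). □

## References

J. Aczél, B. Forte, and C. T. Ng. Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, 6(1):131–146, 1974.

Suguru Arimoto. Information-theoretical considerations on estimation problems. *Information and Control*, 19(3):181–194, 1971.

Julien Bect and Xujia Zhu. Uncertainty functionals revisited: concavity and Jensen's inequality. *arXiv preprint arXiv:2605.18100*, 2026.

Yiling Chen and Bo Waggoner. Informational substitutes. In *IEEE Symposium on Foundations of Computer Science*, 2016.

Morris H. DeGroot. Uncertainty, information, and sequential experiments. *The Annals of Mathematical Statistics*, 33(2):404–419, 1962.

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *International Conference on Artificial Intelligence and Statistics*, 2020.

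Adam Foster, Desi R. Ivanova, Ilyas Malik, and Tom Rainforth. Deep adaptive design: amortizing sequential Bayesian experimental design. *arXiv preprint arXiv:2103.02438*, 2021.

Yarin Gal, Riashat Islam, and Zoubin Ghahramani. Deep Bayesian active learning with image data. In *International Conference on Machine Learning*, 2017.

Jiantao Jiao, Thomas A. Courtade, Kartik Venkat, and Tsachy Weissman. Justification of logarithmic loss via the benefit of side information. *IEEE Transactions on Information Theory*, 61(10):5357–5365, 2015.

Andreas Krause and Carlos Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Uncertainty in Artificial Intelligence*, 2005.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Cheuk Ting Li. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. *arXiv preprint*, 2025.

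Roy Radner and Joseph E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, pages 33–52. Elsevier, 1984.

Claude E. Shannon. A mathematical theory of communication. *The Bell System Technical Journal*, 27(3):379–423, 1948.

Source essays. Five essays, beginning with *Bayesian experimental design for model selection: variational and classification approaches*.
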